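\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{xspace}

\newcommand{\regular}{\mbox{\sc Regular}\xspace}
\newcommand{\CFG}{\mbox{\sc Grammar}\xspace}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\unfold}{\mathit{unfold}}
\newcommand{\simplify}{\mathit{simplify}}

\begin{document}

\title{Minimizing Unfolded Automata: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A deterministic automaton that specifies a \regular constraint can be
minimized at several points before search. Katsirelos, Narodytska and
Walsh proved that minimizing after unfolding, and after reducing
domains, never gives a larger automaton than minimizing earlier, and
sometimes gives an exponentially smaller one. Their proof uses two
languages whose alphabets grow with the number of variables. We derive
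both separations from one elementary fact about palindromes. As in the
original result, the automata necessarily depend on the number of
variables. The alphabet, however, can be any fixed set of at least two
symbols.
\end{abstract}

\section{Introduction}

Automata are a convenient way to describe rules on sequences of
variables. To propagate such a rule, a solver unfolds the automaton
into layers and discards the transitions that the domains
exclude~\cite{pesant}. The cost of propagation depends on how much is
left. The main theoretical result of Katsirelos, Narodytska and
Walsh~\cite[Theorems 3 and 4]{knw} is that minimization should come
last. Delaying it until after unfolding can save an exponential factor,
and so can delaying it until after domain reduction.

We give a simpler proof of both parts of this result. We forbid the
palindromes of one length, which forces an automaton to keep all short
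prefixes apart. We then make the restriction vacuous, either by
unfolding to a different length or by giving the first and last
variables different values. Since every assignment is now a solution,
minimizing late gives a single path. For the same reason, minimizing
early leaves every prefix allowed by the domains with a state that
cannot be deleted. The proof relies on no earlier result.

\section{Background}

We use the notation of~\cite{knw}. A deterministic finite automaton
(DFA) $\calA=\langle\Sigma,Q,q_0,F,\delta\rangle$ has a partial
transition function $\delta$, and its size is $|\calA|=|Q|$. A smallest
DFA with the same language is denoted $\min(\calA)$. An
\emph{assignment} to variables $X_1,\ldots,X_n$ is a string in
$D(X_1)\times\cdots\times D(X_n)$, where $D(X_i)\subseteq\Sigma$ is the
domain of $X_i$. It is a \emph{solution} of
$\regular(\calA,[X_1,\ldots,X_n])$ iff $\calA$ accepts it. The
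constraint is \emph{entailed} iff every assignment is a solution.

The DFA $\unfold_n(\calA)$ accepts the strings of length $n$ that
$\calA$ accepts. Its layer $i$, for $0\le i\le n$, consists of states
$(q,i)$ with $q\in Q$. It starts in $(q_0,0)$, moves from $(q,i-1)$ to
$(\delta(q,a),i)$ on symbol $a$, and accepts in $F\times\{n\}$. Given a
layered DFA, $\simplify$ removes each transition into layer $i$ whose
symbol is not in $D(X_i)$. Both operations finish by deleting the
non-initial states that lie on no accepting run. Deleting fewer states
would only help our lower bounds. Note that $\min(\unfold_n(\calA))$ is
layered too: strings that reach the same state share an accepted
completion, and so have the same length.

For two measures of size, $f_{\calA}(n)\ll g_{\calA}(n)$ means that
$f_{\calA}(n)\le g_{\calA}(n)$ always holds, and that
$\log(g_{\calA}(n)/f_{\calA}(n))=\Omega(n)$ for a suitable choice of
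automaton and domains. This choice depends on $n$, here as
in~\cite{knw}. It has to, because all the sizes that we compare are at
most $(n+1)|\calA|$.

We write $u^R$ for the reverse of a string $u$, and call $u$ a
\emph{palindrome} iff $u=u^R$.

\section{Automaton minimization}

Fix an alphabet $\Sigma=\{0,\ldots,k-1\}$ with $k\ge2$. Let $\calA_N$
be any DFA that accepts every string over $\Sigma$ except the
palindromes of length $N$. Such a DFA exists because there are only
finitely many exceptions. We need one standard observation.

\begin{lemma}\label{l:pal}
Suppose that the strings of length $N$ rejected by a DFA $\calB$ over
$\Sigma$ are exactly the palindromes of that length. Then distinct
strings $u,v$ of the same length $m\le N/2$ cannot lead to the same
state of $\calB$.
\end{lemma}

\begin{proof}
Let $z=0^{N-2m}u^R$. Then $uz$ is a palindrome and $vz$ is not, so
$\calB$ rejects $uz$ and accepts $vz$.
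\qed
\end{proof}

\subsection{Minimizing after unfolding}

Our first way to make the restriction vacuous is to unfold to the wrong
length. This gives Theorem~3 of~\cite{knw}.

\begin{theorem}\label{t:unfold}
For DFAs $\calA$,
\[
|\min(\unfold_n(\calA))|\ \ll\ |\unfold_n(\min(\calA))|.
\]
For $n\ge1$ and $\calA=\calA_{2n}$, the left side is $n+1$ and the
right side is at least $k^n$.
\end{theorem}

\begin{proof}
The two automata have the same language and the left one is minimal,
which gives the inequality.

The DFA $\calA_{2n}$ accepts every string of length $n$. The left
automaton is thus a path with $n+1$ states. By Lemma~\ref{l:pal} for
$\calB=\min(\calA_{2n})$, these $k^n$ accepted strings end in $k^n$
different states of the right automaton.
\qed
\end{proof}

\subsection{Minimizing after simplification}

Our second way is to make the two ends of the string disagree. This
gives Theorem~4 of~\cite{knw}.

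\begin{theorem}\label{t:simplify}
For DFAs $\calA$,
\[
|\min(\simplify(\unfold_n(\calA)))|\ \ll\
|\simplify(\min(\unfold_n(\calA)))|.
\]
For $n\ge2$ and $\calA=\calA_n$, with $D(X_1)=\{0\}$, $D(X_n)=\{1\}$
and all other domains equal to $\Sigma$, the left side is $n+1$ and the
right side is at least $k^{\lfloor n/2\rfloor-1}$.
\end{theorem}

\begin{proof}
Both automata accept exactly the solutions and the left one is minimal,
which gives the inequality.

With the stated domains no assignment is a palindrome, so every
assignment is a solution. The left automaton is thus a path with $n+1$
states. The solutions have $k^{\lfloor n/2\rfloor-1}$ prefixes of
length $\lfloor n/2\rfloor$. By Lemma~\ref{l:pal}, these lead to
different states of $\calB=\min(\unfold_n(\calA_n))$. Each of these
states lies on the run of a solution, so $\simplify$ keeps it.
\qed
\end{proof}

This completes the proof of the result.

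\begin{example}
Let $k=2$ and $n=6$. Propagating a side constraint $X_1<X_6$ produces
the domains of Theorem~\ref{t:simplify}. If we minimize first, the
prefixes $001$ and $010$ get different states, since $001100$ is a
palindrome and $010100$ is not. The suffix $100$ that separates them is
ruled out by $X_6=1$. Simplification keeps both states, although they
now have the same completions.
\end{example}

\subsection{Strength of the examples}

The examples lose nothing by being simple. First, they recover the
growth rates in the proofs of~\cite{knw}, which set $\Omega(n2^n)$ and
$\Omega(2^n)$ states against $O(n)$ using $n$ symbols. With just $k=4$
symbols, we set at least $4^n$ and $2^{n-3}$ states against $n+1$.

Second, entailment is only a convenience. For $n\ge4$, let both
$\calA_{2n}$ and $\calA_n$ reject the further string $w=0^{n-1}1$. Then
neither constraint is entailed. The left automata have at most $2n$
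states, as it is enough to know the layer and whether the input so far
is a prefix of $w$. In Theorem~\ref{t:unfold}, the lemma still applies
and gives $k^n-1$ states. In Theorem~\ref{t:simplify}, the prefixes
$u,v$ begin with $0$. The strings $uz$ and $vz$ in the proof of the
lemma therefore end in $0$ and differ from $w$, so $u$ and $v$ still
lead to different states. Each prefix $u$ also still extends to a
solution, namely $u1^{\lceil n/2\rceil}$. The lower bound is thus
unchanged.

Third, the gap in Theorem~\ref{t:simplify} occurs when we reformulate a
\CFG constraint with one fixed grammar. The binary non-palindromes are
generated by
\[
S\rightarrow 0S0\mid 1S1\mid 0T1\mid 1T0,\qquad
T\rightarrow 0T\mid 1T\mid\varepsilon .
\]
The proof of that theorem looks only at strings of length $n$. It
therefore applies to any DFA that agrees with this grammar on all such
strings.

\section{Other related work}

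The closest work is~\cite{knw}. Both $\ll$ statements come from there,
as do the one-line argument for the inequalities and the plan of making
an automaton store information that later becomes useless. We know of
no other published proof of the two separations. For the first,
\cite{knw} uses the strings that contain their own length modulo $n$ as
a symbol. For the second, it uses the strings over $n$ symbols that
repeat some symbol and end in two different symbols. Removing one value
from all domains then forces a repetition by the pigeonhole principle.

Those arguments are brief, but they obtain their lower bounds by
describing what a state has to remember. To check them in full, one
must find distinguishing suffixes for each language, count the subsets
of symbols whose states survive unfolding or simplification, and build
two different small automata. In our proof one explicit suffix serves
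both theorems, survival is automatic, and both small automata are
paths. The modular counter, the subsets, the pigeonhole step and the
growing alphabet all disappear.

Our ingredients are well known. Lemma~\ref{l:pal} is the textbook
Myhill--Nerode argument~\cite{nerode} applied to palindromes. Even
palindromes also appear in~\cite[Example 2]{knw}, where they separate
grammars from automata. Tiedemann, Andersen and Pagh~\cite{tap} study
the reduction of decision diagrams after values have been pruned. They
note that merging equivalent nodes turns an entailed constraint into a
path, and give an example in which each removed value saves a constant
fraction of the diagram. As reported in~\cite{knw},
Lagerkvist~\cite{lagerkvist} observed the decision diagram form of the
inequality in Theorem~\ref{t:unfold}. Finally, the cover automata of
C\^ampeanu, S\^antean and Yu~\cite{csy} also save states by ignoring
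strings beyond a given length. What we add is the choice of example
that reduces both separations to the same lemma.

\section{Conclusions}

We have reproved that minimizing a DFA after unfolding, and after domain
reduction, is never worse and can be exponentially better than
minimizing earlier. A single family of automata, which forbid the
palindromes of one length, gives both separations over any fixed
alphabet of two or more symbols. In each case, early minimization keeps
states apart on account of suffixes that can no longer be read.

\end{document}
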